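# One Representable Value Function Suffices: Regret of KL-Regularized Actor-Critic with Wide Multi-Layer Networks and a Logarithmic Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of neural actor-critic usually assume that the critic can represent the value of every policy it meets and that these policies explore well. We remove both assumptions for the KL-regularized objective with temperature $\beta\le1$ and expected returns at most one. Our actor and critic share one network of arbitrary depth, followed by a logarithm, and take one projected step per transition. Suppose weights within distance $R$ of initialization represent $e^{Q^*/\beta}$ with error $\epsilon$. After $N$ episodes of length $H$, the expected regret per episode is $O(R/\sqrt N)$ plus an approximation term governed by $\sqrt H(\epsilon+\tilde O(m^{-1/2}))$, where $m$ is the width. The same holds along one discounted trajectory, and against any policy whose nonnegative $Q$-function is representable in this sense. The first term is worst-case optimal and free of $H$, whereas agents that fix a Markov policy during each episode can need $\Omega(H)$ episodes. In general $R$ is exponential in $1/\beta$. For episodic problems in which $e^{Q^*/\beta}$ is a positive semidefinite quadratic form in $d$ known features, an efficient matrix update has regret polynomial in $d$, $H$ and the logarithm of the form's trace.

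## 1 Introduction

An *actor-critic (AC)* method improves a policy using value estimates that are themselves being trained by *temporal differences (TD)*. Tian, Paschalidis & Olshevsky (2023) analyzed a single-loop version with a critic of arbitrary depth and showed that it approaches stationarity. Their proof makes the critic track the value of the current policy. It therefore needs all of these values to be approximately representable, by weights that vary smoothly with the policy. It also needs uniform mixing, uniform exploration, and a quantitatively injective map from weights to values. A stationary policy, moreover, can be a poor one.

Global guarantees are known under other structural conditions. Fu et al. (2020) and Gaur et al. (2024) treat deep networks, with inner loops and with approximation and distribution assumptions on all iterates. Hamza & Chen (2026) and Labbi et al. (2026) treat tabular problems, and Lin et al. (2026) treat linear MDPs. For KL-regularized problems, Zhao et al. (2025) obtain logarithmic regret using Bellman completeness and exploration bonuses, and Hong et al. (2026) allow misspecification.

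Much less is available if only the optimal value is representable. Without regularization, a linear $Q^*$ can require exponentially many samples (Weisz et al., 2021a). With regularization, Foster et al. (2025) learn such problems by resetting the environment to previously visited states.

**Table 1: Comparison with earlier work.**

| Reference | Model | Must be represented | Further requirements | Guarantee |
|---|---|---|---|---|
| Tian et al. (2023) | Any depth | Values of all policies | Mixing, exploration, regularity | Stationarity |
| Fu et al. (2020); Gaur et al. (2024) | Any depth | Targets of all iterates | Distribution conditions, inner loops | Global |
| Zhao et al. (2025) | General | $Q^*$ and Bellman backups | Bounded eluder dimension | Regularized regret |
| Foster et al. (2025) | Linear | $Q^*$ | Resets | Regularized optimum |
| Theorem 3.1 | Any depth | One function $e^{Q/\beta}$ | Shared network, log output | Regularized regret, linear in $R$ |
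| Theorem 3.3 | Quadratic | One function $e^{Q/\beta}$ | Episodic, log output | Regularized regret, polynomial in $d$ and log-trace |

We show that after a change of output unit, one representable value function is enough. If the critic is $\beta$ times the logarithm of the network, single-loop AC competes with every policy whose value it can represent. The statistical error does not depend on the horizon, in the sense of Jiang & Agarwal (2018); see Zhang et al. (2022) for a tabular result of this kind. Our lower bounds show that this is impossible for agents that fix a Markov policy during each episode.

The proof builds on *gradient splitting* (Ollivier, 2018; Liu & Olshevsky, 2021). Tian et al. apply this idea to the critic, and then join critic and actor by the small-gain argument of Olshevsky & Gharesifard (2022). We prove a splitting inequality for the *joint* update: its inner product with the direction to a fixed comparator dominates the regret. No moving target remains to be tracked.

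## 2 Preliminaries

### 2.1 Markov Decision Processes

The state space $S$ and action space $A$ are finite. After action $a_t$ in state $s_t$, the environment draws $(r_t,s_{t+1})$ from a law depending only on $(s_t,a_t)$. The agent acts at times $0,\dots,T-1$. We treat two settings together, using a discount $\gamma_t=\gamma(s_t)$.

- **Episodic.** There are $N$ episodes of length $H$, so $T=NH$. The state includes the step number. We have $\gamma_t=1$ except at the last step of an episode, where $\gamma_t=0$ and $s_{t+1}$ is a fresh initial state.
- **Discounted.** There is one trajectory, and $\gamma_t=\gamma<1$. We put $H=1/(1-\gamma)$ and $N=1+(1-\gamma)(T-1)$.

Let $n_0=1$ and $n_t=1-\gamma_{t-1}$. Unmarked sums over $t$ run from $0$ to $T-1$. In both settings $\sum_t n_t=N$ and $T\le NH$. Every sequence $(\xi_t)$ satisfies

$$\sum_t(\xi_t-\gamma_t\xi_{t+1})=\sum_t n_t\xi_t-\gamma_{T-1}\xi_T.\tag{1}$$

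**Assumption 2.1** (Normalization). *Rewards lie in $[0,1]$. From every state and under every policy, the expected discounted sum of rewards is at most $1$.*

This allows rewards in $[0,1/H]$ as well as a single terminal reward. It is our only assumption on the environment.

### 2.2 Regularized Values and Regret

Fix $\beta\in(0,1]$ and a reference policy $\pi_0$ with full support. The regularized values of a policy $\pi$ satisfy

$$Q^\pi(s,a)=\mathbb E[r+\gamma(s)V^\pi(s')\mid s,a],\qquad V^\pi(s)=\mathbb E_{a\sim\pi}\Big[Q^\pi(s,a)-\beta\log\frac{\pi(a|s)}{\pi_0(a|s)}\Big].$$

Any function $Q$ on $S\times A$ determines a soft value and a policy,

$$V_Q(s)=\beta\log\sum_a\pi_0(a|s)e^{Q(s,a)/\beta},\qquad \pi_Q(a|s)=\pi_0(a|s)e^{(Q(s,a)-V_Q(s))/\beta}.\tag{2}$$

The optimal regularized values and policy obey $V^*=V_{Q^*}$ and $\pi^*=\pi_{Q^*}$.

We call $Q^\circ:S\times A\to[0,1]$ a **certificate** if, with $V^\circ=V_{Q^\circ}$,

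$$Q^\circ(s,a)\le\mathbb E[r+\gamma(s)V^\circ(s')\mid s,a]\quad\text{for all }s,a.\tag{3}$$

Both $Q^*$ and $0$ are certificates. So is $\max(Q^\pi,0)$ for every $\pi$, and then $V^\circ\ge V^\pi$. This follows from $V_{Q^\pi}\ge V^\pi$, which is Jensen's inequality. One-sided Bellman inequalities are familiar from approximate linear programming (de Farias & Van Roy, 2003).

If the agent draws $a_t$ from the distribution $p_t$, its regret is

$$\mathrm{Reg}(Q^\circ)=\mathbb E\sum_t\Big[n_tV^\circ(s_t)-r_t+\beta\log\frac{p_t(a_t)}{\pi_0(a_t|s_t)}\Big].\tag{4}$$

In the episodic setting this is the usual regularized regret. In the discounted setting it compares rewards with $(1-\gamma)V^\circ$ at the visited states, as in Liu & Su (2020). Substituting $\beta\log(\pi^*/\pi_0)=Q^*-V^*$ and using (1) gives

$$\beta\,\mathbb E\sum_t\mathrm{KL}\big(p_t\,\|\,\pi^*(\cdot|s_t)\big)=\mathrm{Reg}(Q^*)-\gamma_{T-1}\mathbb EV^*(s_T).\tag{5}$$

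A regret bound therefore also bounds the actor's distance from the optimal policy.

### 2.3 Parameterized Value Function and Policy

Encode $(s,a)$ as a vector $x^{(0)}$ of norm at most one. A network of depth $K$ and width $m$ computes

$$x^{(1)}=\sigma(w^{(1)}x^{(0)}),\qquad x^{(k)}=\sigma\big(w^{(k)}x^{(k-1)}/\sqrt m\big),\qquad F(s,a,w)=w^{(K+1)}x^{(K)}/\sqrt m.$$

The activation $\sigma$ has bounded first and second derivatives. The initial weights $w_0$ are independent standard Gaussians. Set

$$z(s,a,w)=1+F(s,a,w)-F(s,a,w_0),\qquad W=\{w:\|w-w_0\|\le R\}.$$

The critic is $Q_w=\beta\log z(\cdot,\cdot,w)$, with $z$ clipped to $[1,e^{1/\beta}]$. The actor is $\pi_{Q_w}$.

**Assumption 2.2** (Model). *For all $s,a$, the gradient $\nabla z(s,a,\cdot)$ has norm at most $L$ on $W$ and is $M$-Lipschitz on $W$.*

Fix the depth, the radius and the finite input set. Liu et al. (2020, Section 3) show that, with high probability over $w_0$, this assumption holds with $L=O(1)$ and $M=\tilde O(m^{-1/2})$ as $m\to\infty$. We condition on such a $w_0$. The proofs use only Assumption 2.2 and $z(\cdot,\cdot,w_0)=1$, so they apply to any such model with parameters in a Hilbert space.

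### 2.4 Neural Actor-Critic

Put $w_{-1}=w_0$. Each visited state is evaluated once:

$$y_t(a)=z(s_t,a,w_{t-1}),\qquad z_t(a)=\min\{e^{1/\beta},\max\{1,y_t(a)\}\},\qquad q_t(a)=\beta\log z_t(a).\tag{6}$$

Let $v_t$ and $p_t$ be the soft value and action distribution that (2) assigns to $q_t$ at $s_t$. Step $t$ is as follows.

1. Draw $a_t\sim p_t$ and observe $r_t,s_{t+1}$.
2. Compute $q_{t+1}$ and $v_{t+1}$ from the current weights $w_t$, and form
$$\delta_t=r_t+\gamma_tv_{t+1}-q_t(a_t).\tag{7}$$
3. Set $\bar\delta_t=0$ if $y_t(a_t)<1$ and $\delta_t<0$, or if $y_t(a_t)>e^{1/\beta}$ and $\delta_t>0$. Otherwise set $\bar\delta_t=\delta_t$.
4. Update
$$w_{t+1}=\mathbf{Proj}_W\Big\{w_t+\alpha\,\bar\delta_t\,\frac{\nabla z(s_t,a_t,w_{t-1})}{z_t(a_t)}\Big\}.\tag{8}$$

When no output is clipped, the direction in (8) is

$$\delta_t\big(\beta^{-1}\nabla V_{Q_w}(s_t)+\nabla\log\pi_{Q_w}(a_t|s_t)\big).$$

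This is a TD step plus a policy-gradient step on shared weights. The method can equally be called on-policy soft Q-learning, an equivalence due to O'Donoghue et al. (2017) and Schulman et al. (2017). Reusing the prediction from the preceding step also appears in van Seijen & Sutton (2014).

In the episodic setting we also consider the **batched** variant. It holds the weights fixed during an episode, then adds the sum of the episode's increments and projects.

#### 2.4.1 Approximation Assumptions

A certificate $Q^\circ$ is **$\epsilon$-representable** if some $w^\circ\in W$ satisfies

$$\max_{s,a}|z(s,a,w^\circ)-z^\circ(s,a)|\le\epsilon,\qquad z^\circ:=e^{Q^\circ/\beta}.$$

The algorithm knows neither $Q^\circ$ nor $\epsilon$. If the tangent kernel matrix $\Theta$ on $S\times A$ at $w_0$ is invertible, Taylor's theorem gives $\epsilon\le MR^2/2$ as soon as $R^2\ge(z^\circ-1)^\top\Theta^{-1}(z^\circ-1)$.

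### 2.5 An Exponential $D$-norm and Dirichlet Norm

Let $h(x)=e^{-x}-1+x\ge0$. For a certificate $Q^\circ$, define

$$\delta_t^\circ=r_t+\gamma_tV^\circ(s_{t+1})-Q^\circ(s_t,a_t),\qquad u_t=e^{(Q^\circ(s_t,a_t)-q_t(a_t))/\beta}.$$

We measure the critic's error by

$$\mathcal N(Q^\circ)=\beta\,\mathbb E\sum_t\Big[n_t\,h\Big(\frac{v_t-V^\circ(s_t)}\beta\Big)+u_t\,h\Big(\frac{\delta_t-\delta_t^\circ}\beta\Big)\Big].\tag{9}$$

The first term measures errors in values, and the second measures errors in their increments. They play the roles of the $D$-norm and the Dirichlet semi-norm in Tian et al. (2023).

## 3 Our Main Results

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, let $N\ge12L^2R^2$, and take $\alpha=R/(7L\sqrt N)$. Let $Q^\circ$ be any $\epsilon$-representable certificate, and put $\kappa=\epsilon+2MR^2$.*

1. *In both the episodic and the discounted setting, the algorithm of Section 2.4 satisfies*
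$$\frac{\mathrm{Reg}(Q^\circ)+\mathcal N(Q^\circ)}N\le\frac{8LR}{\sqrt N}+\frac1N+5\kappa\sqrt H+8\kappa^2H.$$
2. *In the episodic setting, the same holds for the batched variant if $L$ is replaced by $L\sqrt H$ in the condition on $N$, the step-size and the bound.*

For the network of Section 2.3, $\kappa=\epsilon+\tilde O(m^{-1/2})$. Part 1 concerns the performance of the agent while it learns. Part 2 also yields a single Markov policy with the stated expected gap, namely the policy of a uniformly chosen episode.

Ordinary linear realizability is covered as well.

**Corollary 3.2.** *Let Assumption 2.1 hold. Suppose a certificate, for instance $Q^*$, equals $\langle\theta,\phi(s,a)\rangle$, where the features $\phi\in\mathbb R^d$ are known, $\|\phi\|\le1$, and $\|\theta\|\le C$ for a known $C>0$. For $N\ge12e^{2C/\beta}$, a kernel version of (8) has regret at most $8e^{C/\beta}\sqrt N+1$. It runs in time polynomial in $T$, $d$ and $|A|$.*

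Representability forces $LR\ge e^{\max Q^\circ/\beta}-1-\epsilon$. Theorem 3.1 is thus most informative at a fixed temperature. In finite dimension, a different update avoids this exponential cost.

Let $\phi(s,a)\in\mathbb R^d$ be known features with $\|\phi\|\le1$, such as a frozen last hidden layer. Put $\Sigma_{-1}=\Sigma_0=I/\rho$ and $\phi_t=\phi(s_t,a_t)$. Keep steps 1–3 of the algorithm, and replace the definition of $y_t$ and the update (8) by

$$y_t(a)=\phi(s_t,a)^\top\Sigma_{t-1}^{-1}\phi(s_t,a),\qquad \Sigma_{t+1}=\Sigma_t-\alpha\bar\delta_t\,\frac{\phi_t\phi_t^\top}{\max\{1,y_t(a_t)\}}.\tag{10}$$

With rank-one updates of the inverse, a step costs $O(|A|d^2)$ operations.

**Theorem 3.3.** *Consider the episodic setting under Assumption 2.1. Let $D=1+d\log(1+\rho T/d)$, assume $T\ge2D$, and take $\alpha=\sqrt{D/(32T)}$. For every certificate of the form*

$$Q^\circ(s,a)=\beta\log\big(\phi(s,a)^\top X\phi(s,a)\big),\qquad X\succeq0,\quad\operatorname{tr}X\le\rho,$$

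*the algorithm (10) satisfies $\mathrm{Reg}(Q^\circ)+\mathcal N(Q^\circ)\le12\sqrt{DT}$.*

If $\rho=e^{O(1/\beta)}$, the bound is $O(\sqrt{dT(1/\beta+\log T)})$. The class includes values that are constant on $d$ known cells, and soft maxima of $d$ known functions with unknown offsets.

Suppose $Q^*$ belongs to the class and $\pi_0$ is uniform. The penalty of any policy is then between $0$ and $\beta H\log|A|$ per episode. Hence the *unregularized* regret per episode is at most $12\sqrt{DH/N}+\beta H\log|A|$.

For the lower bounds, call a family of episodic MDPs **$R$-linear** if its members satisfy Assumption 2.1, share known features with $\|\phi\|\le1$, and each has $e^{Q^*/\beta}=1+\langle w^*,\phi\rangle$ for some $\|w^*\|\le R$. Theorem 3.1 applies to such a family with $L=1$ and $\kappa=0$.

**Theorem 3.4.** *In each case below there is an $R$-linear family such that every agent of the stated kind incurs the stated regret on some member.*

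1. *For $\beta=1$, $H=1$, $R\ge1$ and $N\ge2R^2$, every agent has $\mathrm{Reg}(Q^*)\ge R\sqrt N/144$.*
2. *For $\beta=1$, $R=2$ and $N\le H/2$, every agent that commits to a Markov policy at the start of each episode has $\mathrm{Reg}(Q^*)\ge N/3200$.*
3. *For $\beta\le1/8$, $H=1$, $R=e^{1/\beta}$ and $N\le e^{1/(2\beta)}/8$, every agent has $\mathrm{Reg}(Q^*)\ge N/4$.*

We now compare these results with earlier work in more detail.

- **Representability.** The values of the policies actually played may be far from the model. The guarantee holds for all representable certificates at once. Weisz et al. (2021b) compete with all linearly representable policies in a similar spirit, but use a simulator and a procedure not known to be computationally efficient.
- **Exploration.** No stationary distribution, mixing time, mismatch coefficient or eigenvalue appears. Assumptions 2.6–2.9 of Tian et al. (2023) have no counterpart here.
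- **Single loop.** On the family in Theorem 3.4(2), the online algorithm has regret at most $16\sqrt N+1$ for $N\ge48$, however large $H$ is. Methods that collect whole episodes under a fixed Markov policy have linear regret for $H/2$ episodes. Theorem 3.1(2) shows that $O(H)$ episodes then suffice for any constant accuracy.
- **Scope.** We change both the objective and the parameterization of Tian et al., so we make no claim about their algorithm. Our bounds hold in expectation and on average over time. The deep network enters through its small curvature on $W$, so we prove nothing about feature learning, and the required width grows with $H$, $R$ and $K$.

## 4 Tools in Our Analysis

### 4.1 Gradient Splitting for the Joint Update

The central inequality does not depend on how predictions are produced.

**Lemma 4.1.** *Suppose an agent chooses $q_t\in[0,1]^A$ from the history up to $s_t$, defines $v_t$ and $p_t$ by (2), and draws $a_t\sim p_t$. Let $\delta_t$ be given by (7). For every certificate $Q^\circ$,*

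$$\mathrm{Reg}(Q^\circ)+\mathcal N(Q^\circ)+\mathbb E\sum_tu_t\delta_t^\circ\ \le\ \mathbb E\sum_t(u_t-1)\delta_t+B.\tag{11}$$

*Here $B=0$ in the episodic setting, and $B=\max\{1,\beta(\max z^\circ-1)\}$ in the discounted setting. Moreover, $\mathbb E[u_t\delta_t^\circ]\ge0$ for every $t$.*

To see the splitting, let $z$ be affine in $w$, let $\epsilon=0$, and ignore clipping. Then

$$\Big\langle\delta_t\frac{\nabla z}{z},\ w^\circ-w\Big\rangle=\delta_t\Big(\frac{z^\circ}{z}-1\Big)=(u_t-1)\delta_t.$$

So (11) says that the updates point toward $w^\circ$ by at least the actor's error plus the critic's error. The factor $1/z$ compensates for how rarely an undervalued action is tried, much like the importance weights of Auer et al. (2002).

Exponentiated values are central to linearly solvable MDPs (Todorov, 2006), and $h$ serves as a regression loss in Garg et al. (2023). Here the transitions are arbitrary, so the Bellman equation for $z$ is not linear, and $h$ appears only in the analysis. The next result shows that the output unit matters.

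**Proposition 4.2.** *Replace the output unit by $Q=z$, or by $Q=(\beta/c)\log z$ for a fixed $c\in(0,1)$. For all sufficiently small $\beta$ there are a two-step MDP and a model $z$, affine in one parameter $x$, with the following properties. The value $x=1$ represents $Q^*$. The policy at $x=0$ loses at least $1/4$ per episode. The mean update $\mathbb E\sum_t\delta_t\,\partial_xQ(s_t,a_t)$ over an episode at $x=0$ is negative.*

### 4.2 Online Learning in Place of Small Gain

The sum on the right of (11) is the regret of an online linear problem, which gradient steps control along every trajectory (Zinkevich, 2003). Trajectory-wise analysis of TD prediction goes back to Schapire & Warmuth (1996). Our clipping rule follows the treatment of constraints in Cutkosky & Orabona (2018). The update (10) is a log-determinant mirror step, in the spirit of Davis et al. (2007) and Abernethy et al. (2008).

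## 5 Conclusion

With a shared network and a logarithmic output, the regularized actor-critic update satisfies a splitting inequality toward every representable certificate. This gives global regret bounds without mixing, coverage or completeness assumptions. For wide networks, the statistical term is free of the horizon and worst-case optimal. In finite dimension, the matrix update removes the exponential cost of low temperature. Whether similar guarantees hold for separate actor and critic networks, or for deep networks that learn features, remains open.

## A Sketch of Proof

*Step 1: Splitting.* Appendix B proves Lemma 4.1. The weights $u_t$ average, under the agent's own policy, to a ratio of exponentiated state values. These ratios telescope.

*Step 2: The gradient update.* Appendix C bounds $\sum_t(u_t-1)\delta_t$ in terms of the squared step lengths. A second use of Lemma 4.1, with the certificate $0$, bounds their sum by a multiple of $N$ rather than $T$, up to approximation error. This removes the horizon.

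*Step 3: The remaining results.* Appendix D controls the same sum for (10) through a determinant. Appendix E gives the lower bounds and the counterexample.

## B Auxiliary Lemmas

### B.1 Proof of Lemma 4.1

Let $U_t=e^{(V^\circ(s_t)-v_t)/\beta}$. Condition on the history up to and including $q_t$. The conditional mean of $u_t$ is

$$\sum_a\pi_0(a|s_t)\,e^{(q_t(a)-v_t)/\beta}\,e^{(Q^\circ(s_t,a)-q_t(a))/\beta}=U_t.\tag{12}$$

Put $x_t=(\delta_t-\delta_t^\circ)/\beta=\log u_t-\gamma_t\log U_{t+1}$. By concavity of $U\mapsto U^{\gamma_t}$,

$$u_te^{-x_t}=U_{t+1}^{\gamma_t}\le1+\gamma_t(U_{t+1}-1).$$

Since $x=h(x)+1-e^{-x}$, it follows that

$$u_tx_t\ge u_th(x_t)+(u_t-1)-\gamma_t(U_{t+1}-1).$$

Multiply by $\beta$, sum over $t$, and apply (12) and (1):

$$\mathbb E\sum_tu_t\delta_t\ge\mathbb E\sum_t\big[u_t\delta_t^\circ+\beta u_th(x_t)+\beta n_t(U_t-1)\big]-\beta\gamma_{T-1}\mathbb E[U_T-1].\tag{13}$$

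Next, $q_t(a_t)=v_t+\beta\log(p_t(a_t)/\pi_0(a_t|s_t))$. Applying (1) again gives

$$-\sum_t\delta_t=\sum_t\Big[n_tv_t-r_t+\beta\log\frac{p_t(a_t)}{\pi_0(a_t|s_t)}\Big]-\gamma_{T-1}v_T.\tag{14}$$

Add the expectation of (14) to (13), and use the identity

$$v_t+\beta(U_t-1)=V^\circ(s_t)+\beta h\big((v_t-V^\circ(s_t))/\beta\big).$$

The result is (11) with $\gamma_{T-1}\mathbb E[v_T+\beta(U_T-1)]$ in place of $B$.

This boundary term vanishes in the episodic setting. In general, $v+\beta(e^{(V^\circ(s_T)-v)/\beta}-1)$ is convex in $v\in[0,1]$. It is at most $1$ at $v=1$ and at most $\beta(\max z^\circ-1)$ at $v=0$. The boundary term is therefore at most $B$.

Finally, $u_t>0$ is determined once $a_t$ is drawn, and by (3) the conditional mean of $\delta_t^\circ$ is then nonnegative. Hence $\mathbb E[u_t\delta_t^\circ]\ge0$. ∎

### B.2 Clipping and Two Elementary Bounds

From now on $y_t$, $z_t$ and $z_t^\circ$ abbreviate $y_t(a_t)$, $z_t(a_t)$ and $z^\circ(s_t,a_t)$. Thus $u_t=z_t^\circ/z_t$.

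**Lemma B.1.** *For every certificate,*

$$(u_t-1)\delta_t\le(u_t-1)\bar\delta_t\le\frac{\bar\delta_t}{z_t}(z_t^\circ-y_t).$$

*Proof.* If $\bar\delta_t\ne\delta_t$, then either $z_t=1$ and $\delta_t<0$, or $z_t=e^{1/\beta}$ and $\delta_t>0$. Since $z_t^\circ\in[1,e^{1/\beta}]$, both cases give $(u_t-1)\delta_t\le0$. This proves the first inequality. The second is equivalent to $\bar\delta_t(z_t-y_t)\ge0$, which holds by the definition of $\bar\delta_t$. ∎

**Lemma B.2.** *Every agent has $\mathrm{Reg}(0)\ge-N$.*

*Proof.* The optimal unregularized value $\bar V$ lies in $[0,1]$ and satisfies $\mathbb Er_t\le\mathbb E[\bar V(s_t)-\gamma_t\bar V(s_{t+1})]$. By (1), $\mathbb E\sum_tr_t\le N$. The logarithmic terms in (4) have nonnegative expectation. ∎

**Lemma B.3.** *If $r\in[0,1]$ and $|\beta x|\le1$, then $(r+\beta x)^2\le4(r+\beta h(x))$.*

*Proof.* First, $x^2\le(2+|x|)h(x)$ for all $x$. For $x\le0$ this follows from $h(x)\ge x^2/2$. For $x\ge0$ it is equivalent to $e^{-x}\ge(2-x)/(2+x)$, that is, to $\tanh(x/2)\le x/2$.

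Therefore $(\beta x)^2\le(2\beta+1)\beta h(x)\le3\beta h(x)$. Now use $(r+\beta x)^2\le4r^2+\frac43(\beta x)^2$ and $r^2\le r$. ∎

## C Analysis of the Gradient Update

Write $c_t=\bar\delta_t/z_t$, $c_{-1}=0$ and $g_t=\nabla z(s_t,a_t,w_{t-1})$. Let $G=\mathbb E\sum_tc_t^2$, which is finite because $|c_t|\le2$.

**Lemma C.1.** *If $w^\circ\in W$ represents a certificate with error $\epsilon$, and $\kappa\ge\epsilon+2MR^2$, then*

$$\mathbb E\sum_t(u_t-1)\delta_t\le\frac{\|w^\circ-w_0\|^2}{2\alpha}+\frac32\alpha L^2G+\kappa\sqrt{TG}.$$

*Proof.* The ball $W$ has diameter $2R$, so Taylor's theorem gives

$$|z_t^\circ-y_t-\langle g_t,w^\circ-w_{t-1}\rangle|\le\kappa.$$

By Lemma B.1,

$$(u_t-1)\delta_t\le c_t\langle g_t,w^\circ-w_t\rangle+c_t\langle g_t,w_t-w_{t-1}\rangle+\kappa|c_t|.$$

Projection is nonexpansive. Hence

$$2\alpha c_t\langle g_t,w^\circ-w_t\rangle\le\|w_t-w^\circ\|^2-\|w_{t+1}-w^\circ\|^2+\alpha^2L^2c_t^2,$$

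and also $\|w_t-w_{t-1}\|\le\alpha L|c_{t-1}|$. The latter gives

$$c_t\langle g_t,w_t-w_{t-1}\rangle\le\tfrac12\alpha L^2(c_t^2+c_{t-1}^2).$$

Sum over $t$, take expectations, and use $\mathbb E\sum_t|c_t|\le\sqrt{TG}$. ∎

**Lemma C.2.** *If $\alpha L^2\le1/24$ and $\kappa\ge2MR^2$, then $G\le16N+32\kappa^2T$.*

*Proof.* Use the certificate $Q^\circ=0$, which $w_0$ represents exactly. For this certificate,

$$u_t=1/z_t\le1,\qquad\delta_t^\circ=r_t,\qquad\beta x_t=\gamma_tv_{t+1}-q_t(a_t)\in[-1,1],\qquad B\le1\le N.$$

Lemma B.3 gives $c_t^2\le u_t\delta_t^2\le4u_t(r_t+\beta h(x_t))$. By Lemmas 4.1, B.2 and C.1,

$$\frac G4\le\mathcal N(0)+\mathbb E\sum_tu_t\delta_t^\circ\le2N+\frac32\alpha L^2G+\kappa\sqrt{TG}.$$

Multiply by $4$. Since $6\alpha L^2\le1/4$ and $4\kappa\sqrt{TG}\le G/4+16\kappa^2T$, we get $G\le8N+G/2+16\kappa^2T$. ∎

**Proof of Theorem 3.1.** The condition on $N$ gives $\alpha L^2\le1/(7\sqrt{12})<1/24$. Lemmas 4.1, C.1 and C.2 yield

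$$\mathrm{Reg}(Q^\circ)+\mathcal N(Q^\circ)\le\frac{R^2}{2\alpha}+24\alpha L^2N+2\kappa^2T+4\kappa\sqrt{NT}+\sqrt{32}\,\kappa^2T+B.$$

The first two terms sum to at most $7LR\sqrt N$. Since $\max z^\circ-1\le LR+\epsilon$, we have

$$B\le1+LR\sqrt N+\kappa\sqrt{NT}.$$

The total is at most $8LR\sqrt N+1+5\kappa\sqrt{NT}+8\kappa^2T$. Part 1 follows from $T\le NH$.

In the batched variant, all predictions and gradients in an episode use the same weights, so the term involving $w_t-w_{t-1}$ is absent. The increments of one episode satisfy

$$\Big\|\sum c_tg_t\Big\|^2\le HL^2\sum c_t^2.$$

Telescoping once per episode proves Lemma C.1 with $HL^2$ in place of $L^2$. The rest of the argument is unchanged. ∎

**Proof of Corollary 3.2.** Let $\lambda=C/\beta$ and $k(\xi,\xi')=e^{\lambda\langle\xi,\xi'\rangle}$. Take $w$ in the reproducing kernel Hilbert space of $k$, with $w_0=0$ and $z(s,a,w)=1+w(\phi(s,a))$. Assumption 2.2 holds with $L=e^{\lambda/2}$ and $M=0$.

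The element $w^\circ=k(\theta/C,\cdot)-k(0,\cdot)$ represents the certificate exactly, and

$$\|w^\circ\|^2=e^{\lambda\|\theta/C\|^2}-1\le e^\lambda.$$

Apply Theorem 3.1 with $R=e^{\lambda/2}$. Each $w_t$ is a combination of at most $t$ kernel sections, and projection only rescales it. This gives the running time. ∎

## D Analysis of the Matrix Update

**Proof of Theorem 3.3.** Since $T\ge2D$, we have $\alpha\le1/8$. In this section put

$$c_t=\frac{\bar\delta_t}{\max\{1,y_t\}},\qquad\hat y_t=\phi_t^\top\Sigma_t^{-1}\phi_t,\qquad\eta_t=\alpha c_t\hat y_t.$$

Because $|\bar\delta_t|\le2$, we have $|c_t|\le2$ and $|c_t|y_t\le2$.

*Stability.* We show by induction that $\Sigma_t\succ0$ and

$$(1-4\alpha)\Sigma_{t-1}\preceq\Sigma_t\preceq(1+4\alpha)\Sigma_{t-1}.$$

This is clear for $t=0$. If it holds at $t$, then $|\hat y_t-y_t|\le8\alpha y_t\le y_t$, and so $|\eta_t|\le4\alpha\le1/2$. Since $\phi_t\phi_t^\top\preceq\hat y_t\Sigma_t$, the claim follows at $t+1$.

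*The unweighted sum.* We have $c_ty_t\le\bar\delta_t$. This is an equality if $y_t\ge1$, and otherwise it holds because $\bar\delta_t\ge0$. Thus $\eta_t\le\alpha\bar\delta_t+16\alpha^2$. The matrix determinant lemma gives

$$\log\frac{\det\Sigma_{t+1}}{\det\Sigma_t}=\log(1-\eta_t)\ge-\eta_t-\eta_t^2\ge-\alpha\bar\delta_t-32\alpha^2.$$

Also $\operatorname{tr}(\rho\Sigma_T)\le d+2\alpha\rho T\le d+\rho T$. The arithmetic–geometric mean inequality then gives $\log\det(\rho\Sigma_T)\le D-1$. Summing over $t$,

$$-\sum_t\bar\delta_t\le\frac{D-1}\alpha+32\alpha T.\tag{15}$$

*The weighted sum.* We have $u_t\bar\delta_t\le c_tz_t^\circ$. This is an equality if $y_t\le e^{1/\beta}$, and otherwise it holds because $\bar\delta_t\le0$ and $z_t<y_t$. Since $z_t^\circ=\phi_t^\top X\phi_t$ and $\Sigma_T\succ0$,

$$\sum_tu_t\bar\delta_t\le\sum_tc_t\,\phi_t^\top X\phi_t=\frac{\operatorname{tr}(X\Sigma_0)-\operatorname{tr}(X\Sigma_T)}\alpha\le\frac1\alpha.\tag{16}$$

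Lemma B.1, (15) and (16) give

$$\sum_t(u_t-1)\delta_t\le\frac D\alpha+32\alpha T\le12\sqrt{DT}.$$

Lemma 4.1 with $B=0$ completes the proof. ∎

## E Lower Bounds

In this section $\pi_0$ is uniform. By (5), the expected regret of each episode against $Q^*$ is nonnegative. For Theorem 3.4 it suffices to bound the regret averaged over a uniformly random member of each family.

### E.1 Proof of Theorem 3.4(1)

We use Assouad's method. Let $d=\lceil3R\sqrt N\rceil\le4R\sqrt N$ and $\Delta^2=R^2/(4d)$. Since $N\ge2R^2$, we have $\Delta\le1/4$.

The state $j$ is uniform on $\{1,\dots,d\}$, and $A=\{\pm1\}$. For $\tau\in\{\pm1\}^d$, the reward is Bernoulli with mean $\log(3/2+a\tau_j\Delta)$. Take

$$\phi=(1,ae_j)/\sqrt2,\qquad w^*=\sqrt2\,(1/2,\Delta\tau).$$

Then $e^{Q^*}=1+\langle w^*,\phi\rangle$ and $\|w^*\|^2=(1+R^2)/2\le R^2$.

Suppose the agent plays $+1$ with probability $p$ in state $j$. By (5) and Pinsker's inequality, its regret there is at least $2(p-1/2-\tau_j\Delta/3)^2$.

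All reward means lie in $[\log(5/4),\log(7/4)]$, and flipping $\tau_j$ changes them by at most $1.6\Delta$. The divergence between Bernoulli laws is at most $(\mu-\mu')^2/(\mu'(1-\mu'))$, which here is at most $15\Delta^2$. Flipping $\tau_j$ therefore changes the law of the history by a divergence of at most

$$15N\Delta^2/d\le15/36.$$

The total variation distance is thus at most $1/2$.

For every $p$, the regret bounds under the two signs sum to at least $4\Delta^2/9$. The two laws overlap with mass at least $1/2$, so the regret averaged over the sign is at least $\Delta^2/9$. This holds for every $j$ and every episode. The total is at least

$$\frac{N\Delta^2}9=\frac{NR^2}{36d}\ge\frac{R\sqrt N}{144}.\qquad∎$$

### E.2 Proof of Theorem 3.4(2)

Here $H\ge2$. Put $\omega=H^{-1/2}$ and $A=\{\pm1\}$. A state $(j,i,k)$ consists of a type $j\in\{1,\dots,H\}$, a step $i\in\{0,\dots,H-1\}$, and an integer position $k$ with $|k|\le i$. An episode starts at $k=0$ with a uniformly random type.

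For $\tau\in\{\pm1\}^H$, action $a$ moves $k$ to $k+a\tau_j$. The only reward comes at the last step and equals $\log((3+\sin\omega k_H)/2)$, where $k_H$ is the final position.

*The family is 2-linear.* Transitions within an episode are deterministic. Hence $e^{Q^*}$ is the mean of the exponentiated reward under uniformly random future actions:

$$e^{Q^*(j,i,k,a)}=\tfrac32+\tfrac12(\cos\omega)^{H-i-1}\sin(\omega k+a\tau_j\omega).$$

This equals $1+\langle w^*,\phi\rangle$ for

$$\phi=\frac1{\sqrt2}\Big(\frac{1+(\cos\omega)^{H-i}\sin\omega k}2,\ \ a(\cos\omega)^{H-i-1}\cos(\omega k)\,e_j\Big),\qquad w^*=\sqrt2\Big(1,\frac{\sin\omega}2\,\tau\Big).$$

The features do not depend on $\tau$. Also $\|\phi\|\le1$ and $\|w^*\|^2\le5/2$.

*No Markov policy is good for both signs.* Fix $j$ and a Markov policy $\pi$. Let $\mathbb E_0$ denote expectation for the simple random walk with steps $\xi_i$ and positions $k_i$. When $\tau_j=\pm1$, the law of the path under $\pi$ has density

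$$f_\pm=\prod_{i<H}2\pi(\pm\xi_i\mid j,i,k_i)$$

with respect to that walk. The optimal initial value is $\log(3/2)$, so the regret of the episode is $\mathrm{KL}(f_\pm\|f^*)$, where $f^*=1+\frac13\sin\omega k_H$.

Since $4p(1-p)\le1$, we have $f_+f_-\le1$. On every path one of $f_+,f_-$ is therefore at most one. It follows that

$$\mathbb E_0|f_+-f^*|+\mathbb E_0|f_--f^*|\ge\mathbb E_0(f^*-1)_+\ge\frac{\mathbb E_0\sin^2\omega k_H}6=\frac{1-(\cos2\omega)^H}{12}\ge\frac1{14}.$$

The second inequality uses the symmetry of the walk. The last uses $0\le\cos2\omega\le e^{-2/H}$. By Pinsker's inequality and convexity, the regret averaged over the two signs is at least $\frac12(1/28)^2=1/1568$.

*Most episodes have a new type.* In each of the first $H/2$ episodes, the type is new with probability at least $1/2$. Its sign is then uniform and independent of the committed policy. Each such episode contributes at least $1/3136$ in expectation. ∎

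### E.3 Proof of Theorem 3.4(3)

Take one state, $|A|=\lceil e^{1/(2\beta)}\rceil$ actions and one-hot features. One action pays $1$ and the others pay $0$. This family is $e^{1/\beta}$-linear, and

$$V^*\ge1-\beta\log|A|\ge\tfrac12-\beta\log2\ge\tfrac38.$$

Until the paying action is tried, all observed rewards are zero. The probability of trying it within $N$ episodes is thus at most $N/|A|\le1/8$. The expected regularized return of each episode is at most $1/8$, so its regret is at least $1/4$. ∎

### E.4 Proof of Proposition 4.2

From the first state $s_1$, both actions lead to $s_2$ with reward $0$. At $s_2$ the actions $a^+$ and $a^-$ pay $1$ and $1/2$. Then $Q^*(s_1,\cdot)=V^*(s_2)\ge1-\beta$.

Let $z$ be affine in $x$. At $x=1$ let it represent $Q^*$, and at $x=0$ let it represent

$$Q(s_1,\cdot)=\tfrac12,\qquad Q(s_2,a^+)=0,\qquad Q(s_2,a^-)=\tfrac12.$$

At $x=0$ the action $a^+$ has probability at most $e^{-1/(2\beta)}$. The policy therefore loses at least $1/4$ for small $\beta$.

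The TD errors at $s_2$ are $1$ for $a^+$ and $0$ for $a^-$. At $s_1$, for $\beta\le1/4$, the TD error is

$$\beta\log\frac{1+e^{-1/(2\beta)}}2\le-\frac\beta2.$$

For the unit $Q=z$ we have $\partial_xQ=Q^*-Q$ at $x=0$. The mean update is at most

$$-\frac\beta2\Big(\frac12-\beta\Big)+e^{-1/(2\beta)},$$

which is negative for small $\beta$.

For the unit $Q=(\beta/c)\log z$ we have $\partial_xQ=(\beta/c)(e^{c(Q^*-Q)/\beta}-1)$ at $x=0$. The mean update is at most

$$\frac\beta c\Big[-\frac\beta2\big(e^{c/(2\beta)-c}-1\big)+e^{(c-1/2)/\beta}\Big].$$

Since $0<c<1$, we have $c/2>\max\{0,c-1/2\}$. This expression is therefore also negative for small $\beta$. ∎
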